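\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\theoremstyle{definition}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{defi}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{On the Trigonometric Approximation of Linear Semi-Infinite Programs:
A Short Proof by Rescaling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Xu, Desai and Yan showed that truncating the Fourier series of the data of a
linear semi-infinite program at order $K$ leads to a semidefinite program
whose solutions are $\frac{\ln K}{K}$-optimal for the original program. We
give a short, self-contained proof of their theorem. With a Slater point as
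origin, the truncation error becomes a relative error on the half-space that
contains the optimal solutions, and rescaling removes it. The proof uses no
duality and no moment theory. It dispenses with two of the original
hypotheses, and it shows that the approximate programs have solutions.
\end{abstract}

\noindent\textbf{Keywords}\quad Semi-Infinite Program $\cdot$ Trigonometric
Polynomial $\cdot$ Semidefinite Program $\cdot$ Slater Condition

\noindent\textbf{Mathematics Subject Classification}\quad 90C34 $\cdot$ 90C22
$\cdot$ 42A10

\section{Introduction}\label{sec:intro}

This paper concerns the accuracy of a semidefinite approximation of linear
semi-infinite programs. When the constraints are indexed by an interval, one
can replace the coefficient functions by polynomials and express the
resulting nonnegativity constraint through a positive semidefinite matrix.
Methods of this kind were studied by Xu, Sun and Qi \cite{XSQ} and by Papp
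\cite{Papp}.

In \cite{XDY}, Xu, Desai and Yan used Fourier partial sums for this purpose.
Their main result, \cite[Theorem 5.1]{XDY}, bounds both the error in the
objective and the distance to the feasible set by a multiple of $\ln K/K$,
where $K$ is the truncation factor. Our aim is a simpler proof of all four
parts of that theorem.

Section \ref{sec:mot} states the programs and compares our argument with
earlier ones. Section \ref{sec:trig} proves two classical facts about
trigonometric polynomials, and Section \ref{sec:sdp} identifies the
semidefinite program with the truncated one. The theorem is stated and proved
in Section \ref{sec:err}, and Section \ref{sec:con} concludes.

\section{Motivation, Contributions, and Notations}\label{sec:mot}

Let $c\in\R^n$, let $a_0,\dots,a_n$ be real functions on $[0,2\pi]$, and put
$a=(a_1,\dots,a_n)^\top$. The program to be solved is
\[
(P)\qquad \min\ c^\top x\quad\text{s.t.}\quad
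a(t)^\top x\le a_0(t),\quad\forall t\in[0,2\pi].
\]
Write $\hat f^K$ for the $K$th Fourier partial sum of a function $f$, and put
$\eps_K=\ln K/K$ for $K\ge2$. For a fixed $\kappa\ge0$, the truncated program
and its relaxation are
\begin{align*}
(FP_K)\qquad &\min\ c^\top x\quad\text{s.t.}\quad
\hat a^K(t)^\top x\le\hat a_0^K(t),&&\forall t\in[0,2\pi],\\
(AFP_K)\qquad &\min\ c^\top x\quad\text{s.t.}\quad
\hat a^K(t)^\top x\le\hat a_0^K(t)+\kappa\eps_K,&&\forall t\in[0,2\pi].
\end{align*}
In \cite{XDY}, $\kappa$ has one particular value, determined by the data.

The analysis in \cite{XDY} begins with a global error bound for $(P)$,
derived from the multipliers of a projection. Two arguments by contradiction
then bound the solutions of $(AFP_K)$ and $(FP_K)$. Their optimal values are
compared through strong duality and an auxiliary pair of programs. Finally,
the trigonometric moment theorem and a theorem of the alternative lead to the
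semidefinite program.

The optimal values can also be approached through general stability theory.
C\'anovas, L\'opez, Parra and Toledo \cite{CLPT} give a Lipschitz constant
for the optimal value of a well-posed linear semi-infinite program. It rests
on a uniform bound for the optimal sets and involves the distances to primal
and dual inconsistency. Thus Lipschitz stability of the value is not new.

Our contribution is the proof, which uses neither of these routes. A single
two-sided inequality, \eqref{eq:rel} below, gives the existence of solutions,
their boundedness, their distance to the feasible set and both bounds on the
optimal value. It does so for $(FP_K)$ and $(AFP_K)$ at once. The underlying
devices are known. Restoring feasibility by moving towards a Slater point is
the idea of Robinson's error bound \cite{Rob}. Measuring constraints radially
from such a point, and errors in relative terms, is the viewpoint of Renegar
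\cite{Ren} in his work on subgradient methods.

\medskip\noindent\textbf{Notations and Symbols:}

As in \cite{XDY}, $F(\cdot)$, $S(\cdot)$ and $v(\cdot)$ are the feasible set,
the optimal set and the optimal value of a program. The norm $\|\cdot\|$ and
the distance $d$ are Euclidean. We use $\top$ for the transpose and $*$ for
the conjugate transpose, and $Y\succeq0$ means that $Y$ is real, symmetric
and positive semidefinite.

\section{Trigonometric Polynomials}\label{sec:trig}

Both lemmas of this section are classical, and we prove them only to keep the
paper self-contained. The first is Lebesgue's estimate, which \cite{XDY}
quotes from \cite[p.~22]{Jac}. We use the standard tail kernel, as in
\cite{Kol}.

\begin{lem}\label{lem:four}
If $f$ is Lipschitz on $[0,2\pi]$ with constant $\Lambda$ and
$f(0)=f(2\pi)$, then $|f(t)-\hat f^K(t)|\le7\Lambda\eps_K$ for all $t$ and
all $K\ge2$.
\end{lem}

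\begin{proof}
Extend $f$ periodically and let $G(s)=\sum_{k>K}k^{-1}\sin ks$. Then
\[
f(t)-\hat f^K(t)=\frac1\pi\int_{-\pi}^{\pi}f'(t-s)G(s)\,ds,
\]
since both sides are continuous and have the same Fourier coefficients.
Parseval's identity gives $\int_{-\pi}^\pi G^2\le\pi/K$, so
$\int_{|s|\le1/K}|G|\le\sqrt{2\pi}/K$ by the Cauchy--Schwarz inequality. For
$0<|s|\le\pi$, sums of consecutive terms $\sin ks$ are bounded by
$1/|\sin(s/2)|\le\pi/|s|$, so summation by parts gives
$|G(s)|\le\pi/(K|s|)$. As $|f'|\le\Lambda$ almost everywhere, the error is at
most $\Lambda(1+2\ln(\pi K))/K\le7\Lambda\eps_K$.
\end{proof}

The second lemma is a weak form of the Fej\'er--Riesz theorem \cite{Fej}.
The induction below is a known device; see \cite{MSS} for a version on the
real line.

\begin{lem}\label{lem:sos}
A nonnegative trigonometric polynomial $f$ of degree at most $K$ is a finite
sum $\sum_l|h_l(e^{it})|^2$, where the $h_l$ are complex polynomials of
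degree at most $K$.
\end{lem}

\begin{proof}
The case $K=0$ is clear. For $K\ge1$, let $t_0$ minimize $f$, and put
$z=e^{it}$ and $z_0=e^{it_0}$. Then $z^K(f(t)-f(t_0))$ is a polynomial in $z$
of degree at most $2K$. Since $f'(t_0)=0$, it is divisible by $(z-z_0)^2$,
which equals $-zz_0|z-z_0|^2$ on the unit circle. Hence
\[
f(t)=f(t_0)+|z-z_0|^2g(t),
\]
where $g$ is a trigonometric polynomial of degree at most $K-1$. We have
$g\ge0$ where $z\ne z_0$, and so everywhere by continuity. Apply the
induction hypothesis to $g$.
\end{proof}

\section{Transforming the Truncated Program into a Semidefinite
Program}\label{sec:sdp}

We recall the data of the semidefinite program of \cite{XDY}. The vectors
$p^K,q^K$ and the matrices $E^K,F^K$ collect the Fourier coefficients:
\[
\hat a_0^K(t)=\sum_{k=0}^Kp^K_k\cos kt+\sum_{k=1}^Kq^K_k\sin kt,\qquad
\hat a_j^K(t)=\sum_{k=0}^KE^K_{j,k}\cos kt+\sum_{k=1}^KF^K_{j,k}\sin kt
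\quad(1\le j\le n).
\]
Let $J$ be the matrix of order $K+1$ with ones on the first superdiagonal and
zeros elsewhere. Put $\mathcal C_{1,0}=I$, and for $1\le k\le K$ put
$\mathcal C_{1,k}=J^k+(J^k)^\top$ and $\mathcal C_{2,k}=J^k-(J^k)^\top$. Set
\[
\bar{\mathcal C}_{1,k}=
\begin{pmatrix}\mathcal C_{1,k}&0\\0&\mathcal C_{1,k}\end{pmatrix},\qquad
\bar{\mathcal C}_{2,k}=
\begin{pmatrix}0&-\mathcal C_{2,k}\\ \mathcal C_{2,k}&0\end{pmatrix},
\]
and for $r=1,2$ let $\bar{\mathcal C}_rY$ be the vector with entries
$\Tr(\bar{\mathcal C}_{r,k}Y)$. The program is
\[
(TFP_K)\qquad\min\ c^\top x\quad\text{s.t.}\quad
\bar{\mathcal C}_1Y+(E^K)^\top x-p^K=0,\quad
\bar{\mathcal C}_2Y-(F^K)^\top x+q^K=0,\quad Y\succeq0.
\]

\begin{remark}\label{rem:sign}
In \cite{XDY}, $(TFP_K)$ is defined as the dual of the moment program
\[
\max\ -(p^K)^\top w+(q^K)^\top w'\quad\text{s.t.}\quad
E^Kw-F^Kw'=-c,\quad
\sum_kw_k\bar{\mathcal C}_{1,k}+\sum_kw'_k\bar{\mathcal C}_{2,k}\succeq0.
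\]
Its Lagrangian is
$c^\top x+w^\top(\bar{\mathcal C}_1Y+(E^K)^\top x-p^K)
+(w')^\top(\bar{\mathcal C}_2Y-(F^K)^\top x+q^K)$,
which yields the program above. The display in \cite{XDY} has the signs of
$p^K$ and $q^K$ reversed. This is a misprint: for $n=c=1$, $a_1\equiv-1$ and
$a_0\equiv1$, the printed program has value $1$, while $v(P)=-1$. We also
omit a stray factor $1/(2\pi)$ in front of the Fourier series in \cite{XDY}.
\end{remark}

The next lemma is the usual Gram matrix description of nonnegative
trigonometric polynomials (see \cite{Nes}), written in these coordinates.

\begin{lem}\label{lem:lift}
We have $x\in F(FP_K)$ if and only if $(x,Y)\in F(TFP_K)$ for some $Y$.
\end{lem}

\begin{proof}
Let $\xi=(1,e^{it},\dots,e^{iKt})^\top$ and
$\zeta=\binom{\xi}{-i\xi}$. Since
$\xi\xi^*=\sum_k\mathcal C_{1,k}\cos kt-i\sum_k\mathcal C_{2,k}\sin kt$,
every real symmetric $Y$ satisfies
\[
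\zeta^*Y\zeta=\Tr\bigl(Y\operatorname{Re}(\zeta\zeta^*)\bigr)
=\sum_{k=0}^K(\bar{\mathcal C}_1Y)_k\cos kt
-\sum_{k=1}^K(\bar{\mathcal C}_2Y)_k\sin kt.
\]
So the two equations of $(TFP_K)$ say exactly that
\begin{equation}\label{eq:gram}
\hat a_0^K(t)-\hat a^K(t)^\top x=\zeta^*Y\zeta,\qquad\forall t.
\end{equation}
If $Y\succeq0$, the right side is nonnegative. Conversely, if the left side
is nonnegative, write it as $\sum_l|h_l(e^{it})|^2$ by Lemma \ref{lem:sos}.
Each $h_l(e^{it})$ equals $u_l^\top\zeta$ for a real vector $u_l$, so
$Y=\sum_lu_lu_l^\top\succeq0$ satisfies \eqref{eq:gram}.
\end{proof}

\section{Error Analysis}\label{sec:err}

We use the notion of approximate solution of \cite{XDY}, with the constant
made explicit.

\begin{defi}
A point $x$ is an \emph{$\eps$-optimal solution} of $(P)$ with constant $L$
if
\[
|c^\top x-v(P)|\le L\eps\qquad\text{and}\qquad d(x,F(P))\le L\eps.
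\]
\end{defi}

\begin{thm}\label{thm:main}
Assume that
\begin{itemize}
\item[(i)] each $a_j$, $0\le j\le n$, is Lipschitz on $[0,2\pi]$, with
$a_j(0)=a_j(2\pi)$;
\item[(ii)] $(P)$ has a Slater point $\hat x$, that is,
$a(t)^\top\hat x<a_0(t)$ for all $t\in[0,2\pi]$;
\item[(iii)] $S(P)$ is nonempty and bounded.
\end{itemize}
Then there is an $L>0$ such that, for all sufficiently large $K$:
\begin{itemize}
\item[(a)] $\hat x$ is a Slater point of $(FP_K)$;
\item[(b)] $S(AFP_K)$ is nonempty, and each of its points is an
$\eps_K$-optimal solution of $(P)$ with constant $L$;
\item[(c)] the same holds for $S(FP_K)$;
\item[(d)] $S(TFP_K)$ is nonempty, and if $(x,Y)\in S(TFP_K)$, then $x$ is an
$\eps_K$-optimal solution of $(P)$ with constant $L$.
\end{itemize}
\end{thm}

\begin{proof}
Part (c) is part (b) with $\kappa=0$, and (d) follows from (c) by Lemma
\ref{lem:lift}. For (a) and (b), move the origin to $\hat x$. This replaces
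$a_0$ by $a_0-a^\top\hat x$ and commutes with taking partial sums. So we may
assume that $\hat x=0$ and $\min a_0>0$.

(a) By Lemma \ref{lem:four}, $\hat a_0^K\ge\frac12\min a_0>0$ for large $K$.

(b) The feasible sets of $(P)$ and $(AFP_K)$ are $\{N\le1\}$ and
$\{N_K\le1\}$, where
\[
N(x)=\max_t\frac{a(t)^\top x}{a_0(t)},\qquad
N_K(x)=\max_t\frac{\hat a^K(t)^\top x}{\hat a_0^K(t)+\kappa\eps_K}.
\]
These functions are continuous and positively homogeneous. The denominators
are bounded away from zero, so Lemma \ref{lem:four} gives
$|N_K(x)-N(x)|\le B\eps_K\|x\|$, with $B>0$ independent of $K$ and $x$.

The origin is feasible for both programs, so both minimizations may be
restricted to $H=\{x:c^\top x\le0\}$. Every nonzero $x\in H$ has $N(x)>0$,
for otherwise $S(P)+\lambda x\subseteq S(P)$ for all $\lambda\ge0$, contrary
to (iii). By compactness of the unit sphere, there is an $m>0$ with
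$N(x)\ge m\|x\|$ on $H$. Put $\delta=B\eps_K/m$, and take $K$ so large that
$\delta\le\frac12$. Then
\begin{equation}\label{eq:rel}
(1-\delta)N(x)\le N_K(x)\le(1+\delta)N(x),\qquad\forall x\in H.
\end{equation}

In particular, the nonempty closed set $F(AFP_K)\cap H$ lies in the ball
$\|x\|\le2/m$, so $S(AFP_K)\ne\emptyset$. Let $x^K\in S(AFP_K)$ and
$\bar x\in S(P)$. By \eqref{eq:rel}, $(1-\delta)x^K$ is feasible for $(P)$,
and $\bar x/(1+\delta)$ is feasible for $(AFP_K)$. Therefore
\[
d(x^K,F(P))\le\delta\|x^K\|\le\frac{2\delta}{m},\qquad
\frac{v(P)}{1-\delta}\le c^\top x^K\le\frac{v(P)}{1+\delta}.
\]
The last two inequalities give $|c^\top x^K-v(P)|\le2\delta|v(P)|$. Since
$\delta=B\eps_K/m$, this proves (b).
\end{proof}

\begin{remark}
Theorem \ref{thm:main} contains \cite[Theorem 5.1]{XDY}, with $(TFP_K)$ read
as in Remark \ref{rem:sign}. That theorem assumes in addition that $c\ne0$,
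and that $a(t)^\top\tilde x\le Q<0$ for some $\tilde x$, some $Q$ and all
$t$. The latter hypothesis forces $F(P)$ to be unbounded, so removing it
admits programs with a compact feasible set.
\end{remark}

\begin{remark}
Lemma \ref{lem:four} enters the proof only as a bound on the uniform error.
Hence $\eps_K$ may be replaced throughout by any positive sequence
$\eta_K\to0$ with $\max_{j,t}|a_j(t)-\hat a_j^K(t)|=O(\eta_K)$. If the
periodic extensions of the $a_j$ have Lipschitz $q$th derivatives, one may
take $\eta_K=\ln K/K^{q+1}$ by \cite[p.~22, Corollary III]{Jac}. This is the
rate in \cite[Corollary 5.1]{XDY}.
\end{remark}

\section{Conclusions}\label{sec:con}

The error bound of Xu, Desai and Yan follows from the Slater condition and
the boundedness of the optimal set by comparing two homogeneous functions.
On the half-space where the objective does not exceed its value at the Slater
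point, the exact and the truncated feasible sets agree up to a dilation by
$1+O(\ln K/K)$. The semidefinite program is an exact reformulation of the
truncated program, so it adds no further error.

\end{document}
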